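# A* Search with Random Bounds: Exact Probability Matching over Dynamic Programs in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability matching (Thompson sampling) and perturb-and-MAP both need the maximizer of an objective with freshly drawn random weights. The usual implementation draws all $n$ weights and optimizes again, even when the answer is small and the model has barely changed. We show that this is unnecessary for every balanced dynamic program of bounded width. If solutions have at most $k$ items, an exact independent sample of the maximizer takes expected time polynomial in $k$ and $\log n$. So does changing the distribution of a weight, up to a polylogarithmic dependence on its scale. The weights need not be Gumbel, and they may be dependent through latent variables. In particular, exact Thompson sampling over the $b^d$ paths of a search tree takes time polynomial in $d$ and $\log b$ per round, at every horizon. The algorithm is an $A^*$ search whose bounds are themselves random and are generated top-down. We also give an approximate Monte-Carlo version, for non-adaptive updates, whose cost is polynomial in the width.

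## 1 Introduction

Many probabilistic methods act by optimizing a random objective. Probability matching (PM) draws weights from a posterior and plays the best action for them (Wang & Chen, 2018). Perturb-and-MAP uses the same operation to define a distribution over structures (Papandreou & Yuille, 2011). The statistical case for PM is strong: with independent arms, it makes at most twice the optimal expected number of mistakes (Sellke & Valiant, 2026). Its direct implementation, however, touches every weight in every round.

Several lines of work reduce this cost. $A^*$ sampling generates Gumbel noise lazily (Maddison et al., 2014). Mussmann et al. (2017) find a Gumbel maximizer from about $\sqrt n$ candidates. Hu et al. (2024) modify the policy so that it needs fewer samples, and Tzeng et al. (2024) obtain sublinear time for a UCB policy on matroids. In tree search, one propagates approximate distributions of subtree values (Tesauro et al., 2010; Greshler et al., 2024). Exact recursions are available when rewards lie on a small lattice (Brunet et al., 2020).

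Our starting point is *$A^*$ Sampling with Probability Matching* (Anonymous, n.d.). That paper observes that a fixed upper bound wastes work on regions whose large values are improbable. It selects regions by PM instead. To make PM affordable, it approximates the value of each region by a maximum of independent truncated Gumbels and stores these in a balanced tree.

We ask how far this use of a tree extends. In planning and structured prediction, an option is a *set* of items, and its value is the sum of their weights. Options are then correlated, they can be exponentially numerous, and their maximum has no closed form. We know of no earlier exact sublinear sampler for general continuous weights, even for paths in a tree.

**Contributions:** Theorem 1 gives such a sampler for every balanced dynamic program of bounded width with small solutions. It replaces fixed bounds by random ones whose tails match those of the true subproblem values. Section 5 applies it to search trees, hierarchical priors and graphs of bounded treewidth. Theorem 2 handles large width approximately, with an explicit number of Monte-Carlo particles.

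Several ingredients are borrowed. Top-down generation is due to Maddison et al. (2014), and the search is AO* (Martelli & Montanari, 1973). Rounding distributions inside a dynamic program appears in Halman et al. (2009), Gopalan et al. (2011) and Cohen et al. (2015). Dyer (2003) uses a rounded program as an envelope for exact sampling. The new steps are Lemmas 3 and 4 and the argument that combines them to bound the search.

## 2 Preliminaries

There are $n\ge2$ items with weights $X_1,\dots,X_n$, and we write $X(A)=\sum_{i\in A}X_i$. We count real arithmetic operations, uniform random numbers, and calls to the CDF or quantile function of a single weight.

### 2.1 Dynamic programs

**Definition 1 (Dynamic program).** *Take a binary tree whose leaves are the items. Each node $v$ has at most $S$ states, and each state $s$ represents a family $\mathcal A_v(s)$ of nonempty sets of items below $v$. An extra symbol $0$, not counted as a state, represents $\{\emptyset\}$.*

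- *A leaf $i$ has one state, representing $\{\{i\}\}$.*
- *A state $s$ of a node $v$ with children $l,r$ has a nonempty list of rules $(s',s'')\ne(0,0)$. Here $s'$ is a state of $l$ or $0$, and $s''$ is a state of $r$ or $0$. The family $\mathcal A_v(s)$ consists of all $A'\cup A''$ with $A'\in\mathcal A_l(s')$ and $A''\in\mathcal A_r(s'')$ for some rule.*
- *The root has one state. Its sets are the solutions.*

We call $S$ the *width*. Let $h$ be the number of levels, so that $\log_2 n\le h$. Let $k$ bound the size of every set in every family. Once states that cannot be reached from the root are removed, $k$ is just the largest size of a solution. A solution *meets* $v$ if it contains an item below $v$. Each solution meets at most $kh$ nodes.

Optimal values are computed bottom-up by

$$f_v(y',y'')(s)=\max_{\text{rules }(s',s'')\text{ of }s}\big(y'(s')+y''(s'')\big),\qquad y'(0)=y''(0)=0.$$

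### 2.2 Random weights

**Definition 2 (Weight model).** *Each node has a latent variable $Z_v\in\{1,\dots,M\}$, and the root variable has a given law. Going down the tree with independent randomness, we draw $(Z_l,Z_r)\sim\kappa_v(\cdot|Z_v)$ at internal nodes and $X_i\sim\mu_i(\cdot|Z_i)$ at leaves.*

The case $M=1$ is that of arbitrary independent weights. In general, the variables inside and outside the subtree of $v$ are independent given $Z_v$.

Call $X$ *$W$-regular* if $\max_i|X_i|\le W$ and one solution outweighs all others by more than $1/W$. Regularity will affect only the running time.

**Lemma 1.** *Suppose every $\mu_i(\cdot|z)$ has a density bounded by $\phi\ge1$, and $\mathbb E|X_i|\le\phi$. If $W\ge3n^2\phi$, then $X$ is $W$-regular with probability at least $1-1/n$.*

The proof is in Appendix D.

## 3 Challenges of Probability Matching

The first challenge is that fixed bounds do not prune. Suppose we choose one of $n$ items with uniform weights on $[0,1]$. Every valid deterministic bound on a subtree is at least 1, so a search guided by such bounds opens every item.

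The second challenge is that the ideal random bound, the subproblem value itself, is intractable. Computing the tail of a sum of independent two-point variables is #P-hard (Kleinberg et al., 2000). A uniform grid loses exactness and must be refined as the posterior concentrates.

The third challenge is that rounding errors interact. Rounding at every node introduces about $2n$ errors, while we can afford only inverse polylogarithmic accuracy. Moreover, an error that is negligible for a diffuse weight can hide all the differences among concentrated ones.

Some structural restriction is needed. Consider paths $s\to x\to y\to t$ whose middle edges are the ones of an $N\times N$ Boolean matrix $Q$ and have weights near zero. Given Boolean vectors $a,b$, we can put the weights of $sx$ and $yt$ near $a_x$ and $b_y$ with $2N$ updates. One draw then decides whether $a^\top Qb>0$. Polylogarithmic time on all such graphs would refute the online matrix-vector conjecture (Henzinger et al., 2015).

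## 4 A* Search with Random Bounds

**Theorem 1.** *Fix an integer $W\ge2$, and let $q$ be the probability that $X$ is not $W$-regular. Each node can be given a table such that the following hold.*

*(a) A node's table is computed deterministically from its own part of the model and its children's tables, in time*
$$\tau=M^{O(1)}(Skh\log_2 W)^{O(S)}.$$
*Changing the law of one weight, and the kernels above it, therefore takes time $O(h\tau)$.*

*(b) Alg. 1 returns an optimal solution, with its weights, for a fresh exact sample of $X$. This holds for every $W$, and also when updates depend on earlier outputs.*

*(c) The expected number of rounds in which Alg. 1 expands nodes is at most $6Skh+8Snq$. Each round takes time $O(S^3kh)$. In particular, if $q\le1/n$, a draw takes expected time $O(S^4k^2h^2)$.*

When the optimum is almost surely unique, as under Lemma 1, part (b) says that each solution is returned with exactly its probability of being optimal.

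We construct the bounds in Section 4.1 and the sampler in Section 4.2. The proofs are in Appendices A and B.

### 4.1 Two rounded dynamic programs

Multiply all weights by $2kW$ and put $L=2kW^2$. Regularity now means that $|X_i|\le L$ for all $i$ and that the optimum wins by more than $2k$. Define
$$Y_i=\lceil\max(X_i,-L)\rceil\ \text{ if }X_i\le L,\qquad Y_i=\infty\ \text{ otherwise}.$$
Then $X_i\le Y_i$ always, and $Y_i\le X_i+1$ when $X$ is regular. Let $V_v(s)=\max_{A\in\mathcal A_v(s)}Y(A)$, and set
$$\delta=\frac1{Skh},\qquad \gamma=\frac1{kh},\qquad \eta=\frac1{(2nS)^2}.$$

**Lemma 2.** *Let $F$ be a random variable with values in $([-kL,kL]\cap\mathbb Z)\cup\{\infty\}$. There are grids $\Gamma\subseteq\Gamma'\subseteq\mathbb Z\cup\{\infty\}$, both containing $\infty$, of size at most*
$$G=O\big(Sk^2h^2\log(nS)\log(kW)\big).$$
*The finite points of $\Gamma$ lie in the support of $F$. The maps $\sigma$ and $\rho$ that round up to $\Gamma$ and $\Gamma'$ satisfy*
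$$\mathbb P(F<t\le\sigma(F))\le\delta\,\mathbb P(F\ge t)+\eta\quad\text{for all }t,\tag{1}$$
$$\rho(x)-x\le\gamma(\sigma(x)-x)\quad\text{for all integers }x\ge-kL\text{ with }\sigma(x)<\infty.\tag{2}$$

We define a *coarse* bound $D_v$ and a *fine* bound $B_v$ bottom-up. Put $F_v=Y_v$ at a leaf and $F_v=f_v(D_l,D_r)$ elsewhere. Apply Lemma 2 to the law of $F_v(s)$ given $Z_v=z$, obtaining maps $\sigma_{v,s,z}$ and $\rho_{v,s,z}$. Then set
$$D_v(s)=\sigma_{v,s,Z_v}(F_v(s)),\qquad B_v(s)=\rho_{v,s,Z_v}\big(f_v(B_l,B_r)(s)\big).\tag{3}$$
At a leaf, the argument of $\rho$ is $Y_v$.

Lemma 2 applies at every node. Indeed, by induction, the finite values of $F_v(s)$ and $D_v(s)$ have magnitude at most $L\max_{A\in\mathcal A_v(s)}|A|\le kL$.

Despite all the roundings below it, the coarse bound has nearly the right tail.

**Lemma 3.** *For every node $u$, state $s$, latent value $z$ and real $t$,*
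$$\mathbb P(D_u(s)\ge t\mid Z_u=z)\le e\,\mathbb P(V_u(s)\ge t\mid Z_u=z)+\frac e{2nS}.$$

The fine bound is $k$ times closer to the truth than the coarse one.

**Lemma 4.** *We always have $V_v\le B_v\le D_v$. Whenever $D_v(s)$ is finite,*
$$k\,(B_v(s)-V_v(s))\le D_v(s)-V_v(s).$$

The search uses only $B$. A candidate solution combines at most $k$ bounds, so by Lemma 4 its total error is at most the coarse error of a *single* node. Lemma 3 then lets us compare that node with the true weights outside it.

### 4.2 Top-down construction and search

Call $(Z_v,B_v)$ the *label* of $v$, and write $p_v(b|z)=\mathbb P(B_v=b\mid Z_v=z)$. To *expand* an internal node with label $(z,b)$, draw labels $(z',b')$ and $(z'',b'')$ for its children with probability
$$\frac{\kappa_v(z',z''|z)\,p_l(b'|z')\,p_r(b''|z'')}{p_v(b|z)}\;\mathbb 1\big[\text{Eq. (3) maps }(z,b',b'')\text{ to }b\big].\tag{4}$$
To expand a leaf with label $(z,b)$, draw $X_i$ from $\mu_i(\cdot|z)$ conditioned on $B_i=b$. This event is an interval, so inverse transform sampling applies.

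The table of $v$ stores its grids, the laws of $D_v$ and $B_v$ given each $z$, and alias tables for Eq. (4). The *frontier* consists of the nodes that have a label but have not been expanded.

**Algorithm 1** Probability matching with random bounds.

```
1: Input: the dynamic program and its tables.
2: Output: an optimal solution and its weights.
3: Draw the label of the root.
4: loop
5:     Maintain U_v = B_v on the frontier, U_i = X_i at expanded
       leaves, and U_v = f_v(U_l, U_r) at other expanded nodes.
6:     From the root, follow the first maximizing rule at each
       expanded node, skipping children assigned the symbol 0.
7:     R = expanded leaves reached; J = frontier nodes reached.
8:     if J is empty then return R and its weights.
9:     Expand every node of J.
10: end loop
```

### 4.3 Large width with Monte-Carlo estimators

A draw in Theorem 1 takes time polynomial in $S$, but the tables are exponential in $S$. This matters for budget constraints, where the state records the amount spent. Particles remove the exponential dependence at the price of exactness.

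**Theorem 2.** *Suppose the weights are independent with continuous CDFs, and let $0<\varepsilon<1$. There are random tables with $O(S^4k^2h^2\varepsilon^{-2}\log n)$ particles per node, and a sampler that uses them, with the following properties. Computing a table from those of the children takes time $\mathrm{poly}(S,k,h,1/\varepsilon)$, and so does a draw. If $\widehat P$ is the law of the output given the tables and $P$ is the law of the optimal solution, then*
$$\mathbb E\,d_{\rm TV}(\widehat P,P)\le\varepsilon.$$

No regularity is needed. The guarantee persists under updates chosen independently of the tables. Unlike Theorem 1, it is not proved for updates that depend on earlier draws. The construction and proof are in Appendix C.

## 5 Applications

### 5.1 Combinatorial Thompson sampling

In each round, a learner plays a solution and receives observations on some of its items. Given the weights, the observations are independent, and each depends only on the weight of its item. We assume access to the CDF and quantile function of each updated $\mu_i(\cdot|z)$.

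**Corollary 1.** *Let the weights be drawn from a prior that satisfies Defn. 2 and the hypotheses of Lemma 1, and take $W=\lceil3n^2\phi\rceil$. After $O(n\tau)$ preprocessing, every round of exact Thompson sampling takes expected time $O(S^4k^2h^2+kh\tau)$.*

*Proof.* The posterior has the form of Defn. 2, and an observation changes it only along one root-to-leaf path (Appendix D). Let $q_t$ be the posterior probability of irregularity in round $t$. Its expectation is the prior probability of irregularity, which is at most $1/n$. The bound in Theorem 1(c) is linear in $q_t$. □

The cost therefore does not grow with the horizon, however concentrated the posterior becomes. The policy is unchanged, so all its regret guarantees carry over.

The case $S=k=1$ includes hierarchical bandits with finitely many values per latent variable. A hierarchy is made binary by copying latent variables to auxiliary nodes.

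### 5.2 Search trees

**Corollary 2.** *Consider a complete $b$-ary tree of depth $d$, where $b\ge2$, with independent additive edge rewards. Suppose their priors depend only on depth and satisfy the hypotheses of Lemma 1. Exact Thompson sampling over root-to-leaf paths takes time $\mathrm{poly}(d,\log b,\log\phi)$ for initialization and, in expectation, for each round.*

*Proof.* Use one state per node. Join an edge to the paths below it by the rule $(1,1)$. Choose among the $b$ children by a balanced tree with rules $(1,0)$ and $(0,1)$. Then $S=1$, $k=d$ and $h=O(d\log b)$.

Initially there are only $O(h)$ distinct subtrees, and identical subtrees share their tables. Each update makes new copies along one path. Now apply Corollary 1, noting that $\log W=O(d\log b+\log\phi)$. □

Even without observations, this samples the extremal path of a branching random walk with such continuous steps exactly, in time polynomial in its depth.

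### 5.3 Graphs of bounded treewidth

**Corollary 3.** *Fix a treewidth bound and a monadic second-order formula $\psi(A)$, where $A$ is a set of vertices and edges. Consider a graph within this bound that has $n$ vertices and edges in total. Give them independent weights satisfying the hypotheses of Lemma 1. Suppose the nonempty sets satisfying $\psi$ have size at most $k$. Then exact Thompson sampling over these sets takes expected time $\mathrm{poly}(k,\log(n\phi))$ per round, after preprocessing that costs $n$ times as much.*

*Proof.* We use the following known result (Courcelle, 1990; Arnborg et al., 1991; Bodlaender & Hagerup, 1998). In linear time, one can build a labeled binary tree of height $O(\log n)$ with one leaf for each vertex and edge. A deterministic bottom-up automaton with $O(1)$ states accepts a marked set $A$ of leaves exactly when $\psi(A)$ holds.

Take as states the automaton states reached by nonempty sets. For rules containing $0$, use the state reached by the empty set. Merge the accepting states at the root, and remove internal states that cannot be reached from it. This gives Defn. 1 with $S=O(1)$, so Corollary 1 applies. □

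## 6 Conclusion and future work

For balanced dynamic programs of bounded width, an exact sample of the random optimum needs only $\mathrm{poly}(k,\log n)$ of the weights. The tables that locate them can be maintained at a similar cost. Top-down sampling therefore extends well beyond the Gumbel distribution.

Three questions remain. The first is whether exact sampling is possible with update time polynomial in the width. The second is whether the dependence on $\log W$ can be removed. The third is practical: our update bounds have high degree, and we have not evaluated an implementation.

## References

Anonymous. $A^*$ sampling with probability matching. Manuscript under double-blind review, n.d.

S. Arnborg, J. Lagergren, and D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms*, 1991.

R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

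H. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 1998.

É. Brunet, A. D. Le, A. Mueller, and S. Munier. How to generate the tip of branching random walks evolved to large times. *EPL*, 2020.

L. Cohen, S. E. Shimony, and G. Weiss. Estimating the probability of meeting a deadline in hierarchical plans. In *IJCAI*, 2015.

B. Courcelle. The monadic second-order logic of graphs I. *Information and Computation*, 1990.

M. Dyer. Approximate counting by dynamic programming. In *STOC*, 2003.

P. Gopalan et al. An FPTAS for #Knapsack and related counting problems. In *FOCS*, 2011.

N. Greshler et al. A Bayesian approach to online planning. arXiv:2406.02103, 2024.

N. Halman et al. A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Math. Oper. Res.*, 2009.

M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *STOC*, 2015.

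B. Hu et al. Efficient and adaptive posterior sampling algorithms for bandits. arXiv:2405.01010, 2024.

J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM J. Comput.*, 2000.

F. Lindsten et al. Divide-and-conquer with sequential Monte Carlo. *J. Comput. Graph. Stat.*, 2017.

C. Maddison, D. Tarlow, and T. Minka. A* sampling. In *NIPS*, 2014.

A. Martelli and U. Montanari. Additive AND/OR graphs. In *IJCAI*, 1973.

S. Mussmann, D. Levy, and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. In *UAI*, 2017.

G. Papandreou and A. Yuille. Perturb-and-MAP random fields. In *ICCV*, 2011.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

G. Tesauro, V. T. Rajan, and R. Segal. Bayesian inference in Monte-Carlo tree search. In *UAI*, 2010.

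R.-C. Tzeng, N. Ohsaka, and K. Ariu. Matroid semi-bandits in sublinear time. In *ICML*, 2024.

S. Wang and W. Chen. Thompson sampling for combinatorial semi-bandits. In *ICML*, 2018.

## A Properties of the Random Bounds

**Proof of Lemma 2.** Take the levels $\eta,\eta(1+\delta),\eta(1+\delta)^2,\dots$ that are below 1, together with 1. For each level $a$, let $g_a$ be the largest support point with $\mathbb P(F\ge g_a)\ge a$. Let $\Gamma$ consist of these points and $\infty$. Then $|\Gamma|=O(\delta^{-1}\log(1/\eta))$.

If no point of $\Gamma$ is below $t$, then $F\ge g_1\ge t$ almost surely and Eq. (1) is trivial. Otherwise let $g$ be the largest point of $\Gamma$ below $t$, and put
$$p=\mathbb P(\sigma(F)\ge t)=\mathbb P(F>g).$$
If $p<\eta$, we are done. If not, choose a level $a$ with $a\le p\le(1+\delta)a$. The first support point above $g$ has tail probability $p\ge a$, so $g_a>g$. The choice of $g$ then forces $g_a\ge t$. Hence $\mathbb P(F\ge t)\ge a\ge p/(1+\delta)$, which gives Eq. (1).

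Let $\Lambda$ be the set of integers in $[0,2kL]$ with at most $\lceil\log_2(1/\gamma)\rceil+1$ significant binary digits. Then $|\Lambda|=O(\gamma^{-1}\log(kW))$. Put
$$\Gamma'=\{g-y:\ g\in\Gamma\text{ finite},\ y\in\Lambda\}\cup\{\infty\}.$$
For $x$ as in Eq. (2), the integer $y=\sigma(x)-x$ lies in $[0,2kL]$. Truncating its digits gives $y'\in\Lambda$ with $(1-\gamma)y\le y'\le y$. The grid point $\sigma(x)-y'$ lies between $x$ and $x+\gamma y$, which gives Eq. (2). □

**Proof of Lemma 3.** We condition on $Z_u=z$ throughout. Let $H_j$ be the value at $(u,s)$ of the coarse program when rounding is omitted at all nodes at distance less than $j$ below $u$. Thus $H_0=D_u(s)$ and $H_h=V_u(s)$.

Fix $j$, and let $N_j$ be the set of nodes at distance $j$ below $u$. Condition also on the latent variables at distance at most $j$, and on the weights of leaves at distance less than $j$. The vectors $F_v$ for $v\in N_j$ are then independent, and each has the law used to build its grids.

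Unfolding the rules gives $H_j=\Phi((D_v)_{v\in N_j})$ and $H_{j+1}=\Phi((F_v)_{v\in N_j})$, where $\Phi(y)$ is a maximum of terms
$$c+\sum_{v\in I}y_v(s_v),\qquad I\subseteq N_j,\quad c\in\mathbb Z\cup\{\infty\}.$$
Every node of $I$ contributes at least one item, so $|I|\le k$.

Keep each node of $N_j$ independently with probability $(1+S\delta)^{-1}$, and discard all terms containing a node that is not kept. A maximizing term survives with probability at least $(1+S\delta)^{-k}$. Therefore
$$\mathbb P(\text{some surviving term, evaluated at }D,\text{ is}\ge t)\ \ge\ (1+S\delta)^{-k}\,\mathbb P(H_j\ge t).\tag{5}$$

Now go through the nodes $v\in N_j$ one at a time. At each, replace $D_v$ by $F_v$ and keep $v$ with certainty. We claim that each replacement lowers the probability on the left of Eq. (5) by at most $S\eta$.

To see this, fix the values and coins of the other nodes. If a surviving term without $v$ reaches $t$, the replacement changes nothing. Otherwise the event says that $v$ is kept and that $y_v(s')\ge c_{s'}$ for some $s'$. Here $s'$ ranges over a fixed set of states, and the thresholds $c_{s'}\in[-\infty,\infty)$ are fixed.

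Let $p$ be the probability that $F_v$ reaches one of these thresholds. By Eq. (1) and a union bound, $D_v$ does so with probability at most $p+S(\delta p+\eta)$. Before the replacement, the event thus has probability at most
$$\frac{(1+S\delta)p+S\eta}{1+S\delta}\le p+S\eta.$$
Afterwards it has probability $p$. This proves the claim.

After all replacements, the event is $\{H_{j+1}\ge t\}$. Averaging over the extra conditioning gives
$$\mathbb P(H_j\ge t)\le(1+S\delta)^k\big(\mathbb P(H_{j+1}\ge t)+|N_j|S\eta\big).$$
Iterate this inequality, using $(1+S\delta)^{kh}\le e$ and $\sum_j|N_j|\le2n$. □

**Proof of Lemma 4.** The maps $f_v,\rho,\sigma$ are monotone, and $x\le\rho(x)\le\sigma(x)$. This gives $V_v\le B_v\le D_v$ by induction.

Suppose the subtree of $v$ has at most $j\le h$ levels and $D_v(s)$ is finite. We show by induction that
$$B_v(s)-V_v(s)\le j\gamma\,(D_v(s)-V_v(s)).$$
Let $x$ be the argument of $\rho$ in Eq. (3), and put $\theta=(j-1)\gamma\in[0,1]$. At an internal node, take a rule $(s',s'')$ attaining $x$. The coarse values in this rule are finite, so
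$$\begin{aligned}x&\le(1-\theta)\big(V_l(s')+V_r(s'')\big)+\theta\big(D_l(s')+D_r(s'')\big)\\&\le(1-\theta)V_v(s)+\theta D_v(s).\end{aligned}$$
At a leaf $x=V_v(s)$, so the last bound holds there too.

Since $V_v(s)\le x\le F_v(s)$, we have $\sigma(x)-x\le D_v(s)-V_v(s)$. Eq. (2) now completes the induction. Finally, $h\gamma=1/k$. □

## B Proof of Theorem 1

**(a)** Given its latent value, each of $D_v$ and $B_v$ takes at most $G^S$ values. At an internal node, enumerate the at most $M^3G^{2S}$ combinations of three latent values and two child vectors.

Doing this for $D$ and sorting gives the laws of the $F_v(s)$, then the grids, and then the law of $D_v$. Doing it for $B$ gives $p_v$ and the alias tables. At a leaf, the grids are found by binary search with the CDF, and the probabilities are differences of CDF values. Since $G=(Skh\log_2W)^{O(1)}$, the time bound follows.

**(b)** Imagine expanding every node in advance. Multiply the law of the root label, all factors in Eq. (4), and the conditional laws at the leaves. Each $p_v$ occurs once in a numerator and once in a denominator. What remains is the law of Defn. 2, with $B$ determined by Eq. (3).

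Alg. 1 reveals part of this sample. Given everything revealed, the expansion of a frontier node has exactly the law specified in Section 4.2. Generating it on demand is therefore equivalent. The tables are deterministic and each draw uses new randomness, so this holds conditionally on any past.

At all times, $U_v(s)\ge\max_{A\in\mathcal A_v(s)}X(A)$, because $B_v\ge V_v$ and $Y\ge X$. When $J$ is empty, $R$ is a solution whose weight equals $U_{\rm root}$. It is therefore optimal. Every other round expands a new node, so there are fewer than $2n$ such rounds.

**(c)** In each round $|R|+|J|\le k$. Following the rules and recomputing $U$ thus involves at most $kh$ nodes, each with $O(S^3)$ rules. It remains to count the rounds.

*Step 1: thresholds determined outside a subtree.* A *completion* of $(u,s)$ is a set $C$ of items outside $u$ such that $C\cup A$ is a solution for every $A\in\mathcal A_u(s)$. We consider only pairs that have a completion.

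Let $\alpha_u(s)$ be the largest $X$-weight of a completion. Let $\beta_u$ be the largest $X$-weight of a solution that does not meet $u$, or $-\infty$ if there is none. Put
$$t_u(s)=\beta_u-\alpha_u(s)-k.$$
This threshold depends only on weights outside $u$. Conditioning on those weights and on $Z_u$, Lemma 3 gives
$$\mathbb P\big(D_u(s)\ge t_u(s)\big)\le e\,\mathbb P\big(V_u(s)\ge t_u(s)\big)+\frac e{2nS}.\tag{6}$$
The inequality is trivial if $\beta_u=-\infty$.

*Step 2: charging a round to one node.* Suppose $X$ is regular, and consider a round with $J\neq\emptyset$. Let $s_v$ be the state in which $v\in J$ is reached. Choose $u\in J$ to maximize $B_u(s_u)-V_u(s_u)$. We claim that $D_u(s_u)\ge t_u(s_u)$, and we may assume that $D_u(s_u)$ is finite.

For $v\in J\setminus\{u\}$, let $A_v\in\mathcal A_v(s_v)$ attain $V_v(s_v)$. Then $C=R\cup\bigcup_{v\ne u}A_v$ is a completion of $(u,s_u)$, and
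$$\begin{aligned}
\beta_u\le U_{\rm root}&=X(R)+\sum_{v\in J}B_v(s_v)\\
&\le X(R)+\sum_{v\in J}V_v(s_v)+k\big(B_u(s_u)-V_u(s_u)\big)\\
&\le X(R)+\sum_{v\ne u}Y(A_v)+D_u(s_u)\\
&\le X(C)+k+D_u(s_u).
\end{aligned}$$
The third line uses Lemma 4. The fourth uses $Y_i\le X_i+1$ and $|C|\le k$. Since $X(C)\le\alpha_u(s_u)$, the claim follows.

A node is expanded only once. For regular $X$, the number of expanding rounds is therefore at most the number of pairs $(u,s)$ with $D_u(s)\ge t_u(s)$.

*Step 3: counting the pairs.* Suppose $X$ is regular and $V_u(s)\ge t_u(s)$. Join a set attaining $V_u(s)$ to a best completion. This gives a solution that meets $u$ and has $X$-weight at least $\beta_u-2k$.

The optimum must then meet $u$ too. Otherwise its weight would be $\beta_u$, and a different solution would lie within $2k$ of it, contrary to regularity. Hence at most $Skh$ pairs satisfy $V_u(s)\ge t_u(s)$.

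For irregular $X$ there are at most $2nS$ pairs and at most $2n$ rounds. Summing Eq. (6), the expected number of expanding rounds is at most
$$e\,(Skh+2nSq)+e+2nq\ \le\ 6Skh+8Snq.\qquad\square$$

## C Proof of Theorem 2

Here we use the original, unrounded weights.

**Tables.** The table $\pi_v$ is a finitely supported probability measure on vectors indexed by the states of $v$. We merge particles bottom-up, as in Lindsten et al. (2017), but stratify them by tail probability.

At a leaf, let $\nu_v=\mu_v$ and $y(\omega)=\omega$. At an internal node, let $\nu_v=\pi_l\otimes\pi_r$ and $y(\omega)=f_v(\omega)$. For a set $E$ of vectors, write $\nu_v(E)$ for $\nu_v\{y\in E\}$. Define
$$r(\omega)=\min_s\nu_v\{\omega':y(\omega')(s)\ge y(\omega)(s)\},$$
with $r=1$ if $v$ has no states. A union bound gives $\nu_v\{r\le a\}\le Sa$.

Put $\ell=\lceil\log_2n\rceil$. The strata are $\{2^{-j-1}<r\le2^{-j}\}$ for $0\le j<\ell$, and $\{r\le2^{-\ell}\}$. From each stratum of positive mass, draw $m$ independent outcomes. Give each resulting vector a $1/m$ share of that mass. This defines $\pi_v$. It is computed by enumeration at internal nodes and by the quantile function at leaves.

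By induction, $\mathbb E\pi_v$ is the true law of the vector of optimal values at $v$. Tables in disjoint subtrees are independent.

Let $\Omega$ be a union of sets of the form $\{y(s)>c_s\}$ or $\{y(s)\ge c_s\}$. Every outcome with vector in $\Omega$ has $r\le\nu_v(\Omega)$. The strata meeting $\Omega$ therefore lie in $\{r\le\max(2\nu_v(\Omega),1/n)\}$. Within each stratum, an empirical frequency has standard deviation at most $1/\sqrt m$. So if $E\subseteq\Omega$ or $E=\Omega^c$, then
$$\mathbb E\big[\,|\pi_v(E)-\nu_v(E)|\ \big|\ \nu_v\big]\le\frac{S\,(2\nu_v(\Omega)+1/n)}{\sqrt m}.\tag{7}$$

**Sampler.** Maintain a vector at each frontier node and a weight at each expanded leaf. The *pattern* is the list of rules followed in line 6 of Alg. 1 for these values. Start with a root vector drawn from $\pi_{\rm root}$.

In each step, let $v$ be the first reached frontier node in a fixed order. Discard its vector. Expand it by drawing from $\nu_v$, conditioned on leaving the pattern at the previously expanded nodes unchanged. If this condition has probability zero, proceed arbitrarily. The draw is made by enumeration, or at a leaf by inverse transform sampling on a half-line.

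After at most $kh$ steps no frontier node is reached, and we output the reached leaves. For the analysis only, continue with the unreached frontier nodes in the fixed order, using the same conditional draws, until all nodes are expanded. This does not change the output.

**Error given the tables.** A *history* $\xi$ is a sequence of expanded nodes together with a pattern on them, consistent with this order. It determines the next node $v(\xi)$.

For each history $\xi$, take the product of $\pi_w$ over its frontier and $\mu_i$ over its expanded leaves. Restrict this product to values that produce the pattern of $\xi$. Let $\lambda_j$ be the sum of these measures over histories of length $j$, on the disjoint union of their spaces. Then $\lambda_0$ is the sampler's initial law. The last $\lambda_j$ is the true law of $X$, since every $X$ produces exactly one complete history.

Fix $\xi$, put $v=v(\xi)$, and fix all values other than the vector at $v$. Let $E_\xi$ be the set of vectors at $v$ that produce the pattern of $\xi$. Applied to $\lambda_j$, one step of the sampler puts mass $\pi_v(E_\xi)$ on the law $\nu_v(\cdot|E_\xi)$. The measure $\lambda_{j+1}$ puts mass $\nu_v(E_\xi)$ on the same law. Markov kernels contract the total variation norm, so telescoping gives
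$$d_{\rm TV}(\widehat P,P)\le\sum_v\ \sum_{\xi:\,v(\xi)=v}\int|\pi_v(E_\xi)-\nu_v(E_\xi)|.\tag{8}$$
Each integral is over the product law of the other values.

**Averaging over the tables.** The other frontier tables are unbiased. They are independent of each other and of all tables at or below $v$. In expectation, each integral in Eq. (8) is therefore taken over the *true* weights outside $v$. This law is the same for every $\xi$. Fix those weights.

At most $S+1$ histories with $v(\xi)=v$ now have $E_\xi\ne\emptyset$. Indeed, following first maximizing rules selects the lexicographically first optimal choice of rules, with nodes listed in preorder. Among choices outside $v$ that assign it a given state, or $0$, the vector at $v$ adds the same amount to each. The first best such choice is thus fixed. It determines the order of expansions up to $v$, and hence $\xi$.

Let $\Omega$ be the set of vectors for which $v$ is reached. This happens when, for some state, the first best choice beats the first best choice for $0$. So $\Omega$ has the form required in Eq. (7). Each nonempty $E_\xi$ is contained in $\Omega$ or equals $\Omega^c$.

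The average of $\nu_v(\Omega)$ over the tables and the outside weights is the probability that the optimum meets $v$. These probabilities sum to at most $kh$. Hence
$$\mathbb E\,d_{\rm TV}(\widehat P,P)\le\frac{S(S+1)(2kh+2)}{\sqrt m}\le\frac{8S^2kh}{\sqrt m}.$$
Take $m=\lceil64S^4k^2h^2/\varepsilon^2\rceil$. □

## D Regularity and Posterior Updates

**Proof of Lemma 1.** This is the standard isolation argument (see Beier & Vöcking, 2006). Markov's inequality gives $\mathbb P(\max_i|X_i|>W)\le n\phi/W$.

Suppose a second solution is within $1/W$ of an optimal one, and choose an item $i$ in their symmetric difference. The best solutions with and without $i$ then differ in weight by at most $1/W$. This confines $X_i$ to an interval of length $2/W$ determined by the other weights. Given those weights and $Z_i$, the interval has probability at most $2\phi/W$. Summing over $i$, the total failure probability is at most $3n\phi/W\le1/n$. □

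**Posterior updates.** After an observation on item $i$, replace each $\mu_i(\cdot|z)$ by its posterior. Let $a_i(z)$ be the likelihood of the observation given $Z_i=z$ and the past. Now move up the tree. If the path enters $v$ from its left child $l$, put
$$a_v(z)=\sum_{z',z''}\kappa_v(z',z''|z)\,a_l(z'),\qquad \kappa_v^{\rm new}(z',z''|z)=\frac{\kappa_v(z',z''|z)\,a_l(z')}{a_v(z)}.$$
The right child is treated symmetrically. Rows with $a_v(z)=0$ may be left unchanged. Finally, reweight the root law by $a_{\rm root}$ and normalize it.

The factors $a_v$ cancel along the path, so the new model is the posterior. The kernel updates take $O(hM^3)$ operations, and nothing off the path changes.
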